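\documentclass[oneside,a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\title{A sharp curvature obstruction for mosaic random fields on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Poisson number of random half-spaces or hemispheres generates a mosaic random field whose correlation function is exponential in the distance. We determine the connected smooth Riemannian manifolds of dimension $n\geq3$ on which some random set has the same effect, or equivalently, whose geodesic distance $d$ embeds isometrically into $L^1$. Locally, these are exactly the manifolds of constant curvature. The complete ones with this property on all balls are Euclidean space, the round spheres and the real hyperbolic spaces. In contrast, for every $0<\alpha<1$ the correlation functions $\exp(-(d/s)^\alpha)$ are obtained on sufficiently small balls of every smooth Riemannian manifold. We find the exact order of the transition. Suppose that $n\geq3$ and that the sectional curvatures at a point fill an interval of length $\omega>0$. On the ball of radius $r\to0$ around this point, the supremum of the attainable exponents and the least distortion of an embedding into $L^1$ both differ from $1$ by $\omega^2r^4$, up to factors depending only on $n$.
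\end{abstract}

\noindent{\small\emph{Keywords:} Random Field; Random Mosaic; Crofton Formula; Sectional Curvature; Cut Metric

\noindent\emph{2020 MSC:} Primary 60G60; Secondary 60D05, 53C65, 53C24, 46B85}

\section{Introduction}

If a space $M$ is cut into cells at random and the cells receive i.i.d.\ values, one obtains a \emph{mosaic random field}. Its correlation at two points is the probability that they share a cell. Schwab, Schlather and Potthoff \cite{SSP} generate the cells by a random number $N$ of independent copies of a random closed set $B$. The correlation function of this \emph{simple mosaic random field} is
\begin{align}\label{eq:rho}
\rho(x,y)=\psi_N\bigl(1-\delta_B(x,y)\bigr),\qquad \delta_B(x,y)=\E\,|\1_B(x)-\1_B(y)|,
\end{align}
where $\psi_N$ is the probability generating function of $N$.

Their central examples are random half-spaces in a bounded part of $\R^n$ and random hemispheres in $\Sp^n$. In both cases $\delta_B$ is proportional to the geodesic distance $d$. Suitable laws for $N$ then give the exponential, the powered exponential and the generalized Cauchy model, together with an exact simulation method. Formula \eqref{eq:rho} holds on very general spaces, so one wants to know which spaces have a substitute for the random half-space.

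An identity $\delta_B=\mathrm{const}\cdot d$ is a Crofton formula. It embeds the space isometrically into $L^1$ \cite{DL}, and it is the basis of Chentsov's construction of L\'evy's Brownian motion \cite{Che}. Such formulae are known for the simply connected spaces of constant curvature \cite{San,TKU,Rob}. In dimension two they are plentiful: they hold on small discs of any surface \cite{San}, and all Busemann surfaces embed into $L^1$ \cite{CCN}. Most negative results show that already positive definiteness fails, for instance on projective spaces \cite{Gan}, quaternionic hyperbolic spaces \cite{FH} and cylinders \cite{Ven}; see also \cite{HKM}, and \cite{FLH} for the Gaussian model. The complex hyperbolic plane passes this test \cite{FH}, but it does not embed into $L^1$, because it has no half-spaces with two convex sides \cite{CD}.

The present paper answers the question for connected smooth Riemannian manifolds of dimension $n\geq3$. A substitute for the half-space exists locally only in constant curvature (Corollary \ref{cor:local}). On a complete manifold it exists on all balls only for Euclidean space, round spheres and real hyperbolic spaces (Theorem \ref{thm:global}). For $0<\alpha<1$, however, every point of every manifold has a neighbourhood on which $\delta_B$ can be made exactly proportional to $d^\alpha$. Our main result locates the transition. Let $\omega>0$ be the difference between the largest and the smallest sectional curvature at a point, and let $\alpha(r)$ be the supremum of the exponents for which $d^\alpha$ embeds isometrically into $L^1$ on the ball of radius $r$ around it. Then for small $r$
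\begin{align*}
c\,\omega^2r^4\;\leq\;1-\alpha(r)\;\leq\;C\,\omega^2r^4,
\end{align*}
with $c,C>0$ depending only on $n$. The same bounds hold for the least $L^1$-distortion of the ball minus one (Theorems \ref{thm:lower} and \ref{thm:upper}). The ball deviates from a space of constant curvature already at order $\omega r^2$, so the obstruction is of second order. Positive definiteness does not detect it: on small balls of any manifold, $e^{-d/s}$ is a correlation function for all $s>0$.

The lower bound starts from a known principle. The sets representing an almost isometric embedding into $L^1$ are almost convex and have almost convex complements \cite{CK,LR,CKN}. Cartan's axiom of planes \cite{Car}, which characterizes constant curvature by totally geodesic submanifolds, then suggests the qualitative answer, but it gives no rate. We obtain the sharp rate for arbitrary Borel sets by testing the associativity of geodesic means at random boundary points, in the spirit of linearity testing \cite{BLR}. For the upper bound we bend the hyperplanes and absorb the remaining error by Gaussian excursion sets at all scales. Representing a nearly flat metric by nearly linear functions indexed by the sphere is familiar from \cite{BI}, and summing over scales from Assouad's bi-Lipschitz embeddings of $d^\alpha$ \cite{Ass}.

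\section{The Model}\label{sec:model}

Throughout, $M$ is a connected $C^\infty$ Riemannian manifold without boundary, of dimension $n\geq2$ and not necessarily complete. Subsets carry the restriction of the geodesic distance $d$. The letters $c$ and $C$, with or without index, denote positive constants depending only on $n$. Constants in $O(\cdot)$ may also depend on $M$ and on a base point. We write $D$ for the open unit ball of $\R^n$ and $|S|$ for the Lebesgue measure of $S$.

For a set $S$ let $\delta_S(x,y)=|\1_S(x)-\1_S(y)|$. A function $\delta$ on $A\times A$ is a \emph{cut metric} if on every finite subset of $A$ it is a nonnegative linear combination of functions $\delta_S$. This is equivalent to isometric embeddability into an $L^1$-space \cite[Chapters 3 and 4]{DL}. Finitely generated cones are closed, so pointwise limits and mixtures of cut metrics are cut metrics. In particular, $\delta_B$ in \eqref{eq:rho} is one.

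Let $B_1,B_2,\dots$ be the copies of $B$ and put $I_x=\{i\leq N:x\in B_i\}$. The cells of the simple mosaic are $C_I=\{x:I_x=I\}$. Besides this field and the dead leaves field, both of which have i.i.d.\ values on a random partition, \cite{SSP} studies the \emph{random token field} $\sum_{i\in I_x}U_i$ and the \emph{mixture field} $\sum_{i\in I_x}U_{I_x,i}$. Here the summands are independent copies of a variable $U$.

\begin{lemma}\label{lem:cut}
Let $Z$ have positive finite variance and correlation function $\rho$. Suppose that $Z$ has i.i.d.\ values on the cells of an arbitrary random partition, or that $Z$ is a random token or mixture field with $\E N^2<\infty$ and $\P(x\in B)$ independent of $x$. Then $1-\rho$ is a cut metric.
\end{lemma}
\begin{proof}
In the first case $1-\rho=\frac12\E\sum_i\delta_{C_i}$, the sum running over the cells. In the second case the mean and the variance of $Z$ are constant, so $1-\rho$ is proportional to
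\begin{align*}
\E\bigl(Z(x)-Z(y)\bigr)^2=\Var U\;\E\Delta(x,y)+(\E U)^2\,\E N\,\delta_B(x,y).
\end{align*}
Here $\Delta(x,y)=|I_x\triangle I_y|$ for the token field and $\Delta=\sum_I|I|\,\delta_{C_I}$ for the mixture field, with $|\cdot|$ denoting cardinality. Both are cut metrics.
\end{proof}

Our constructions stay in a smaller class. For open $A$, let $\cC(A)$ consist of the functions
\begin{align*}
\delta(x,y)=m\,\P\bigl(G(x)G(y)<0\bigr),\quad x,y\in A,
\end{align*}
where $0<m<\infty$ and $G$ is a random field with continuous paths such that $\P(G(x)=0)=0$ for each $x$.

\begin{lemma}\label{lem:class}
The class $\cC(A)$ is a convex cone, and $\delta\in\cC(A)$ implies $\delta^\alpha\in\cC(A)$ for $0<\alpha\leq1$. For $\delta\in\cC(A)$ there is a random closed set $B$ in $A$ with $\delta_B=\delta/m$. For all $\lambda,\gamma>0$ it generates simple mosaic random fields with the correlation functions $e^{-\lambda\delta}$, where $N$ is Poisson, and $(1+\lambda\delta)^{-\gamma}$, where $N$ is negative binomial.
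\end{lemma}
\begin{proof}
Sums correspond to mixtures of the fields $G$. By \cite[Lemma 2]{SSP} there is a positive integer variable $J$ with $\psi_J(t)=1-(1-t)^\alpha$ on $[-1,1]$. The product of $J$ independent copies of $G$ has different signs at $x$ and $y$ with probability $\frac12(1-\psi_J(1-2\delta/m))=\frac12(2\delta/m)^\alpha$. Finally take $B=\{G\geq0\}$, and insert $\psi_N(t)=e^{-\lambda m(1-t)}$ or $\psi_N(t)=(1+\lambda m(1-t))^{-\gamma}$ in \eqref{eq:rho}.
\end{proof}

We recall the classical Crofton formula \cite{San,TKU}. In the complete simply connected space of constant curvature $\kappa$, the totally geodesic hyperplanes carry an invariant measure which gives mass $d(x,y)$ to those separating $x$ from $y$. The hyperplanes meeting a ball $A$ have finite mass. Taking for $G$ the signed distance from such a hyperplane, we see that $d\in\cC(A)$. In projective coordinates the metric is
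\begin{align}\label{eq:proj}
\bar g_x(v,v)=\frac{|v|^2}{1+\kappa|x|^2}-\frac{\kappa\langle x,v\rangle^2}{(1+\kappa|x|^2)^2},
\end{align}
the geodesics are straight, and the formula for the distance reads
\begin{align}\label{eq:crofton}
\bar d(x,y)=\int_{\Sp^{n-1}}\bigl|w(\langle\xi,x\rangle)-w(\langle\xi,y\rangle)\bigr|\,d\xi,\quad w(t)=\int_0^t(1+\kappa s^2)^{-\frac{n+1}2}ds.
\end{align}
The uniform measure $d\xi$ is normalized by $\int|\langle\xi,v\rangle|\,d\xi=|v|$.

Now fix $q\in M$. Let $M_r$ be the open ball of radius $r$ around $q$, and let $\omega=\omega(q)$ be the largest minus the smallest sectional curvature at $q$. With $\delta$ running through the cut metrics on $M_r$, define
\begin{align*}
e(r)&=r^{-1}\inf_\delta\,\sup_{x,y\in M_r}|\delta(x,y)-d(x,y)|,\\
L(r)&=\inf\{L\geq1: d\leq\delta\leq Ld\text{ for some }\delta\},\\
\alpha(r)&=\sup\{\alpha\in(0,1]: d^\alpha\text{ is a cut metric on }M_r\},
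\end{align*}
where $\sup\emptyset=0$. Thus $L(r)$ is the least distortion of an embedding of $M_r$ into $L^1$. We have $d\leq 2r$ on $M_r$, and $0\leq t^\alpha-t\leq1-\alpha$ for $t=d/(2r)\in[0,1]$. Hence
\begin{align}\label{eq:compare}
e(r)\leq2\bigl(L(r)-1\bigr)\quad\text{and}\quad e(r)\leq2\bigl(1-\alpha(r)\bigr).
\end{align}

\section{The Obstruction for $n\geq3$}\label{sec:lower}

In this section $n\geq3$. We identify $T_qM$ with $\R^n$, and $M_r$ with $D$ by $x\mapsto\exp_q(rx)$, and we divide lengths by $r$. Let $R$ be the curvature tensor at $q$. The rescaled metric is $|v|^2-\frac13r^2\langle R(x,v)v,x\rangle+O(r^3)$, its distance is $d_r(x,y)=(1+O(r^2))|x-y|$, and its geodesics satisfy $\ddot x=-\frac23r^2R(x,\dot x)\dot x+O(r^3)$. For small $r$, any $x,y\in D$ are joined by a unique shortest geodesic $(m_\tau(x,y))_{0\leq\tau\leq1}$, which lies in $D$. Since $R(x+\tau v,v)v$ does not depend on $\tau$,
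\begin{align}\label{eq:mean}
m_\tau(x,y)=(1-\tau)x+\tau y+\frac{r^2}{3}\tau(1-\tau)R(x,y-x)(y-x)+O(r^3),
\end{align}
uniformly and together with first derivatives.

Three points $x=(x_1,x_2,x_3)$ with positive weights $\lambda=(\lambda_1,\lambda_2,\lambda_3)$ of sum one can be averaged in different orders. Put
\begin{align*}
\Phi(x,\lambda)&=m_{\lambda_3}\bigl(m_{\lambda_2/(\lambda_1+\lambda_2)}(x_1,x_2),x_3\bigr),\\
\Psi(x,\lambda)&=m_{\lambda_2}\bigl(m_{\lambda_3/(\lambda_1+\lambda_3)}(x_1,x_3),x_2\bigr).
\end{align*}

\begin{lemma}\label{lem:assoc}
With $u=x_2-x_1$ and $v=x_3-x_1$ we have $\Phi-\Psi=r^2V+O(r^3)$, where
\begin{align*}
V(x,\lambda)=\frac{\lambda_1\lambda_2\lambda_3}{3}\,R(u,v)\Bigl(\frac{u}{\lambda_1+\lambda_2}+\frac{v}{\lambda_1+\lambda_3}\Bigr).
\end{align*}
\end{lemma}
\begin{proof}
Let $\bar x=\sum_i\lambda_ix_i$ and $z=v-\lambda_2u/(\lambda_1+\lambda_2)$. Two applications of \eqref{eq:mean} give
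\begin{align*}
\Phi=\bar x+\frac{r^2}{3}\Bigl(\frac{\lambda_1\lambda_2}{\lambda_1+\lambda_2}R(x_1,u)u+\lambda_3(1-\lambda_3)R(\bar x,z)z\Bigr)+O(r^3).
\end{align*}
We have $R(x_1,u)u=R(\bar x,u)u+\lambda_3R(u,v)u$, and the decomposition of variance reads
\begin{align*}
\sum_i\lambda_i(x_i-\bar x)^{\otimes2}=\frac{\lambda_1\lambda_2}{\lambda_1+\lambda_2}u^{\otimes2}+\lambda_3(1-\lambda_3)z^{\otimes2}.
\end{align*}
So the bracket equals
\begin{align*}
\sum_i\lambda_iR(\bar x,x_i-\bar x)(x_i-\bar x)+\frac{\lambda_1\lambda_2\lambda_3}{\lambda_1+\lambda_2}R(u,v)u.
\end{align*}
Exchange the indices $2$ and $3$ and subtract.
\end{proof}

Let $R^\circ$ be $R$ minus the tensor of constant curvature equal to the smallest sectional curvature at $q$. By polarization, $|R^\circ|\leq C\omega$. Moreover,
\begin{align}\label{eq:normal}
\langle R(u,v)z,\nu\rangle=\langle R^\circ(u,v)z,\nu\rangle\quad\text{whenever }u,v\perp\nu.
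\end{align}
Suppose that $\omega>0$. A unit vector $\nu$ is called \emph{good} if it belongs to an orthonormal triple $e_1,e_2,\nu$ with $\langle R(e_1,e_2)e_2,\nu\rangle\geq\omega/5$.

\begin{lemma}\label{lem:good}
There is a unit vector $\nu_0$ such that all unit vectors within angle $c$ of $\nu_0$ or $-\nu_0$ are good.
\end{lemma}
\begin{proof}
Take planes of largest and of smallest curvature, and a third plane which shares a line with each. Two of the three planes share a unit vector $e_2$ and have curvatures differing by at least $\omega/2$. So the symmetric operator $R(\cdot,e_2)e_2$ on $e_2^\perp$ has orthonormal eigenvectors $f_+,f_-$ such that the first eigenvalue exceeds the second by at least $\omega/2$. With $e_1=(f_++f_-)/\sqrt2$ and $\nu_0=(f_+-f_-)/\sqrt2$ we get $\langle R(e_1,e_2)e_2,\nu_0\rangle\geq\omega/4$. By \eqref{eq:normal}, rotating the triple through an angle $\theta$ changes this number by at most $C\omega\theta$. For $-\nu_0$ replace $e_1$ by $-e_1$.
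\end{proof}

For a Borel set $S\subseteq D$, call $(x,y,\tau)\in D\times D\times[0,1]$ a \emph{violation} if
\begin{align*}
\1_S(x)=\1_S(y)\neq\1_S\bigl(m_\tau(x,y)\bigr),
\end{align*}
and let $\cN_r(S)$ be the Lebesgue measure of the set of violations. The next estimate is the core of the argument. It needs no regularity of $S$ and no rate of convergence.

\begin{proposition}\label{pro:key}
Let $\omega>0$ and $H=\{x\in D:\langle x,\nu\rangle<t\}$, where $\nu$ is good and $|t|\leq1/4$. If $r\to0$ along a sequence and $|S_r\triangle H|\to0$, then $\liminf r^{-4}\cN_r(S_r)\geq c\,\omega^2$.
\end{proposition}
\begin{proof}
Write $S=S_r$ and $\cN=\cN_r(S_r)$, and let $\Sigma$ be the hyperplane bounding $H$. Take $e_1,e_2$ as in the definition of a good vector, and put
\begin{align*}
a_1=t\nu,\qquad a_2=a_1+\tfrac18(e_2+e_1),\qquad a_3=a_1+\tfrac18(e_2-e_1).
\end{align*}
For these points and equal weights, $V$ is a fixed positive multiple of $R(e_1,e_2)e_2$. Let $\Delta_i\subset\Sigma$ be the disc of radius $c_1$ around $a_i$. By \eqref{eq:normal} we can choose $c_1<1/100$, $c_0$ and $C_0$ such that
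\begin{align}\label{eq:V}
3c_0\omega\leq\langle V(x,\lambda),\nu\rangle\leq C_0c_0\omega
\end{align}
whenever $x_i\in\Delta_i$ and $|\lambda_2-\frac13|,|\lambda_3-\frac13|\leq c_1$. Set $h=c_0\omega r^2$. We have to show that $\cN\geq ch^2$ for small $r$.

\emph{Step 1: random boundary points.} Choose $\theta=\theta_r\to0$ so slowly that $(h+|S\triangle H|)/\theta\to0$. For $y\in\Sigma$ put $\phi_i(y+s\nu)=\1_{\Delta_i}(y)(1-|s|/\theta)_+$, and let
\begin{align*}
\Lambda_i=\{x:\phi_i(x)>0,\ x\in S,\ x+h\nu\notin S\}.
\end{align*}
Then
\begin{align*}
|\Lambda_i|&\geq\int\phi_i(x)\bigl(\1_S(x)-\1_S(x+h\nu)\bigr)dx=\int_S\bigl(\phi_i(x)-\phi_i(x-h\nu)\bigr)dx\\
&\geq\int_H\bigl(\phi_i(x)-\phi_i(x-h\nu)\bigr)dx-\frac h\theta|S\triangle H|=h\bigl(\operatorname{area}\Delta_i-o(1)\bigr)\geq ch.
\end{align*}
Let $X_i$ be uniform on $\Lambda_i$ and $(\lambda_2,\lambda_3)$ uniform on the square above, all independent. Put $X_i'=X_i+h\nu$. Thus $X_i\in S$ and $X_i'\notin S$, and each of these points has density at most $C/h$.

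\emph{Step 2: averaging.} Let $Y=\Phi(X,\lambda)$ and $Y'=\Psi(X',\lambda)$. All parameters $\tau$ occurring here lie in $[\frac14,\frac34]$ and have density at most $C$. For such $\tau$, \eqref{eq:mean} shows that $m_\tau$ is injective in each argument, with Jacobian at least $c$. Given $\lambda$, the intermediate means and $Y,Y'$ therefore have densities at most $C/h$. In each of the four averaging operations the two arguments are independent given $\lambda$. So the corresponding triple $(x,y,\tau)$ has density at most $Ch^{-2}$, and it is a violation with probability at most $Ch^{-2}\cN$. Hence
\begin{align}\label{eq:likely}
\P(Y\in S,\ Y'\notin S)\geq1-Ch^{-2}\cN.
\end{align}

\emph{Step 3: the order is reversed.} The points $Y,Y'$ lie in $\frac12D$, at distance $o(1)$ from $\Sigma$. By Lemma \ref{lem:assoc} and \eqref{eq:mean},
\begin{align*}
Y-Y'=r^2V(X,\lambda)-h\nu+O(r^3).
\end{align*}
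Since $X_i$ is within $\theta$ of $\Delta_i$, \eqref{eq:V} gives for small $r$
\begin{align*}
h\leq\langle Y-Y',\nu\rangle\leq C_0h,\qquad|Y-Y'|\leq T/2.
\end{align*}
Here $T=Ah$, and $A\geq C_0$ may depend on $R$ but not on $r$. Let $\Pi$ be the cylinder of all $z+s\nu$ with $z\perp\nu$, $|z|\leq T$ and $0\leq s\leq C_0h$. Let $W$ be uniform on $\Pi$ and independent of the other variables. The cylinders $Y-\Pi$ and $Y'+\Pi$ share at least the fraction $c_2=2^{1-n}/C_0$ of their volume. Each common point is either outside or inside $S$, so
\begin{align}\label{eq:overlap}
c_2\,\P(Y\in S,\ Y'\notin S)\leq\P(Y\in S,\ Y-W\notin S)+\P(Y'\notin S,\ Y'+W\in S).
\end{align}

\emph{Step 4: a reversed pair causes violations.} Let $\tau$ be independent and uniform on $[8T,16T]$. Prolong the geodesic from $Y$ to $Y-W$ to the point $Y^*$ with $m_\tau(Y,Y^*)=Y-W$. The exponential maps of the rescaled metric have derivative $\mathrm{Id}+O(r^2)$. Given $Y$ and $\tau$, the same is therefore true of the map $-W/\tau\mapsto Y^*$, and
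\begin{align*}
Y^*=Y-W/\tau+O(r^2)\in D.
\end{align*}
Thus $Y^*$ has conditional density at most $2\tau^n/|\Pi|\leq CT/h=CA$. The triple $(Y,Y^*,\tau)$ has density at most
\begin{align*}
\frac Ch\cdot\frac{CT}h\cdot\frac1{8T}\leq Ch^{-2},
\end{align*}
and $A$ has cancelled. The variable $\langle W,\nu\rangle/\tau$ is almost surely positive, and its law does not depend on $r$. Hence $\P(Y^*\notin H)\to0$, and
\begin{align*}
\P(Y^*\notin S)\leq\P(Y^*\notin H)+CA\,|S\triangle H|\to0.
\end{align*}
If $Y,Y^*\in S$ and $Y-W\notin S$, the triple is a violation. So the first term on the right of \eqref{eq:overlap} is at most $Ch^{-2}\cN+o(1)$. The same argument for $D\setminus S$ and $-\nu$ bounds the second term. With \eqref{eq:likely} we obtain $c_2\leq Ch^{-2}\cN+o(1)$.
\end{proof}

\begin{theorem}\label{thm:lower}
If $n\geq3$, then at every point $q\in M$
\begin{align*}
\liminf_{r\to0}r^{-4}e(r)\geq c\,\omega(q)^2.
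\end{align*}
\end{theorem}
\begin{proof}
We may assume that $\omega>0$ and that $r\to0$ along a sequence on which $r^{-4}e(r)$ has a finite limit. Take an almost optimal cut metric and compose it with a Borel projection onto a fine finite net. This gives a finite sum $\delta=\sum_S\mu_S\delta_S$, with Borel sets $S\subseteq D$ and $\mu_S>0$, such that
\begin{align*}
|\delta-d_r|\leq\eta:=e(r)+r^5.
\end{align*}
For $z=m_\tau(x,y)$, the quantity $\delta_S(x,z)+\delta_S(z,y)-\delta_S(x,y)$ equals $2$ at a violation and $0$ otherwise. The same combination vanishes for $d_r$. Integration yields
\begin{align}\label{eq:total}
\sum_S\mu_S\,\cN_r(S)\leq C\eta.
\end{align}
It remains to find among the sets $S$ one to which Proposition \ref{pro:key} applies.

\emph{A test function.} Put $b(S)=|S|\,|D\setminus S|$. For small $r$ we have $\sum\mu_Sb(S)=\frac12\iint\delta\leq2|D|^2$. Let $c_3=1/(8|D|^2)$, and let $c_4$ be a lower bound for $b(H)$ over all half-spaces $H$ of $D$ whose boundary meets $\frac14D$. We claim that there is $\zeta\in C_c^\infty(\frac14D)$, depending up to rotation only on $n$, with
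\begin{align}\label{eq:zeta}
\int\zeta=0,\qquad-\frac12\iint\zeta(x)\zeta(y)|x-y|\,dx\,dy=1,
\end{align}
and such that $\zeta(H)^2<c_3c_4$ for every half-space whose normal is not good. Here $\zeta(S)=\int_S\zeta$.

Indeed, let $\chi$ be a radial bump function in $\frac14D$, take $\nu_0$ from Lemma \ref{lem:good}, and put $\zeta_k=\partial_{\nu_0}(\chi(x)\cos k\langle x,\nu_0\rangle)$. For $\zeta_k$, the quadratic expression in \eqref{eq:zeta} is a positive multiple of $\int|\hat\zeta_k(\xi)|^2|\xi|^{-n-1}d\xi$, hence at least $ck^{1-n}$ for large $k$. By the divergence theorem, $|\zeta_k(H)|$ is at most the modulus of the integral of $\chi\cos k\langle\cdot,\nu_0\rangle$ over the bounding hyperplane. If the normal is not good, the phase has gradient at least $ck$ along this hyperplane, and integration by parts gives $|\zeta_k(H)|\leq Ck^{-n}$. Normalizing $\zeta_k$ for one large $k$ proves the claim.

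\emph{Selection of a set.} We have
\begin{align*}
\sum_S\mu_S\,\zeta(S)^2=-\frac12\iint\zeta(x)\zeta(y)\delta(x,y)\,dx\,dy\to1.
\end{align*}
The sets with $\zeta(S)^2\leq c_3b(S)$ contribute at most $1/4$. Since $|\zeta(S)|\leq C$, the sets with
\begin{align}\label{eq:select}
\zeta(S)^2>c_3\,b(S)
\end{align}
have total weight at least $2c_5$. They satisfy $b(S)\geq c$, because $\int\zeta=0$ implies $|\zeta(S)|\leq Cb(S)$. Next let
\begin{align*}
\osc_j(S)=2^{jn}\iint_{|x-y|\leq2^{-j}}\delta_S(x,y)\,dx\,dy,\qquad\Omega_r(S)=\sum_{1\leq2^j\leq1/r}2^{j/2}\osc_j(S),
\end{align*}
with $x,y\in D$. From $\sum\mu_S\osc_j(S)\leq C(2^{-j}+\eta)$ and $\eta\leq r$ we get $\sum\mu_S\Omega_r(S)\leq C$. By Markov's inequality, the sets which satisfy \eqref{eq:select} and $\Omega_r(S)\leq C_1$ still have weight at least $c_5$. By \eqref{eq:total} one of them, say $S_r$, has
\begin{align}\label{eq:Sr}
\cN_r(S_r)\leq C\eta.
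\end{align}

\emph{Passage to the limit.} For fixed $j$ and small $r$, the function $\1_{S_r}$ is within $C2^{-j/2}$ in $L^1(D)$ of its average over balls of radius $2^{-j}$ in $D$, and these averages are equicontinuous. So along a subsequence $|S_r\triangle S_0|\to0$ for some set $S_0$. For $0<\tau<1$ the maps $m_\tau$ converge uniformly to the Euclidean means, and the image measures have densities bounded uniformly in $r$. Hence \eqref{eq:Sr} and Fatou's lemma give
\begin{align*}
\int_{D\setminus S_0}\1_{(1-\tau)S_0}*\1_{\tau S_0}=0
\end{align*}
for almost all $\tau\in(0,1)$, and by continuity for all. The convolution is continuous, and it is positive at $(1-\tau)x+\tau y$ if $x$ and $y$ are density points of $S_0$. So the density points of $S_0$ form a convex set. The same holds for $D\setminus S_0$. Separating these two convex sets shows that $S_0$ is a half-space $H$ of $D$ up to a null set.

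By \eqref{eq:select}, $\zeta(H)^2\geq c_3b(H)>0$. The boundary of $H$ therefore meets $\frac14D$. It follows that $\zeta(H)^2\geq c_3c_4$, so the normal of $H$ is good. Proposition \ref{pro:key} and \eqref{eq:Sr} complete the proof.
\end{proof}

\begin{corollary}\label{cor:local}
For $n\geq3$ the following are equivalent.
\begin{enumerate}
\item[(a)] $M$ has constant sectional curvature.
\item[(b)] Every point has a neighbourhood carrying a simple mosaic random field with Poisson distributed $N$ and correlation function $e^{-d/s}$ for some $s>0$.
\item[(c)] Every point has a neighbourhood which embeds isometrically into $L^1$.
\item[(d)] At every point, $e(r)=o(r^4)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The Crofton formula and Lemma \ref{lem:class} show that (a) implies (b). Under (b), formula \eqref{eq:rho} gives $d=s\,\E N\,\delta_B$, hence (c). Under (c), $e(r)=0$ for small $r$. Under (d), Theorem \ref{thm:lower} gives $\omega\equiv0$, and Schur's lemma gives (a).
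\end{proof}

Theorem \ref{thm:lower} also restricts mosaics which are not of Poisson type. On $M_r$ we have $|s(1-e^{-d/s})-d|\leq2r^2/s$. So if $\omega>0$ and $r$ is small, a field as in Lemma \ref{lem:cut} can have the correlation function $e^{-d/s}$ on $M_r$ only if $s\leq C\omega^{-2}r^{-3}$. For convex cells the restriction is stronger. Call a cell convex if it contains the shortest geodesic between two of its points whenever this geodesic is unique.

\begin{proposition}\label{pro:convex}
Let $n\geq3$. Suppose that $M$ carries a jointly measurable, locally finite random mosaic with convex cells $C_i$, whose correlation function is $\varphi(d(x,y))$ with $-\infty<\varphi'(0)<0$. Then $M$ has constant sectional curvature.
\end{proposition}
\begin{proof}
By Schur's lemma it suffices to exclude $\omega(q)>0$. Identify the tangent spaces near $q$ with $\R^n$ by a smooth orthonormal frame. By the proof of Lemma \ref{lem:good} and continuity, some nonempty open set of unit vectors is good at all points near $q$. Let $\phi\geq0$ be a bump function supported there, and let $F_t$ be the flow of the vector field given by $v\in\R^n$. Then
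\begin{align*}
\lim_{t\downarrow0}\frac1t\,\E\sum_i\int\phi\,|\1_{C_i}\circ F_t-\1_{C_i}|=2|\varphi'(0)|\,|v|\int\phi.
\end{align*}
As $v$ and $\phi$ are arbitrary, Fatou's lemma shows that the expected total perimeter is locally finite. By dominated convergence the left side equals $\E\sum_i\int_{\partial^*C_i}\phi\,|\langle v,\nu_i\rangle|$, where $\nu_i$ is the outer normal on the reduced boundary. The distribution of the normals is even, since each interface is counted from both sides. The cosine transform is injective on even measures, so this distribution is uniform.

With positive probability, some $\partial^*C_i$ therefore has good normals on a set of positive area. At almost every point of this set, $C_i$ blows up to a half-space and one other cell $C_j$ blows up to its complement \cite[Theorems 3.59 and 4.17]{AFP}. In a small ball, a convex set of positive volume has positive lower density at each point of its closure. So $C_i\cup C_j$ covers a neighbourhood of the point up to a null set. With this point as base point, $\cN_r(C_i\cap M_r)=0$ for small $r$, which contradicts Proposition \ref{pro:key}.
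\end{proof}

\section{Explicit Formulae for small balls}\label{sec:upper}

We now construct random sets, and we allow all $n\geq2$. For a smooth function $F$ on $\{(x,y)\in3D\times3D:x\neq y\}$ define
\begin{align*}
\|F\|=\max_{|\gamma|\leq4n}\,\sup_{x\neq y}\,|x-y|^{|\gamma|}\,|\partial^\gamma F(x,y)|,
\end{align*}
where $\gamma$ is a multi-index in both variables. Throughout, $\theta=(x-y)/|x-y|$. If $F(x,y)=\tilde F(x,y,\theta)$ with $\tilde F$ smooth on $3D\times3D\times\Sp^{n-1}$, then $\|F\|\leq C\|\tilde F\|_{C^{4n}}$.

The first lemma shows that bent hyperplanes reproduce any small change of the metric up to an error of second order. We aim at $2d-|x-y|$ instead of $d$, so that a Euclidean part is left over to absorb this error later.

\begin{lemma}\label{lem:bend}
There are an integer $\ell$ and $\varepsilon_0>0$, depending only on $n$, with the following property. Let $\bar g$ be the metric \eqref{eq:proj} on $4D$ with $|\kappa|\leq\varepsilon_0$. Let $g=\bar g+k$ be a smooth metric with $\varepsilon=\|k\|_{C^\ell(4D)}\leq\varepsilon_0$ and with distance $d_g$. Then there is $\delta\in\cC(3D)$ such that $a=d_g/|x-y|$ and $b=\delta/|x-y|$ satisfy
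\begin{align*}
\|a-1\|\leq C(\varepsilon+|\kappa|),\qquad\|2a-b-1\|\leq C\varepsilon^2.
\end{align*}
\end{lemma}
\begin{proof}
Write $k=\varepsilon k'$ with $\|k'\|_{C^\ell}\leq1$. For $0\leq t\leq\varepsilon$ let $d^{(t)}$ be the distance of $\bar g+tk'$. Define
\begin{align*}
u(x,\theta)=\int_{-\langle x,\theta\rangle}^0\frac{k'_{x+s\theta}(\theta,\theta)}{2\,\bar g_{x+s\theta}(\theta,\theta)^{1/2}}\,ds.
\end{align*}
The integral runs to $x$ from the point of the line $x+\R\theta$ nearest to the origin. The function $u$ is smooth, and it is odd in $\theta$. Since the geodesics of $\bar g$ are straight, the first variation of length gives
\begin{align}\label{eq:variation}
\partial_td^{(t)}(x,y)\big|_{t=0}=u(x,\theta)-u(y,\theta).
\end{align}
The hemispherical transform $v\mapsto\int\sgn\langle\xi,\cdot\rangle\,v(\xi)\,d\xi$ multiplies the spherical harmonics of odd degree $j$ by nonzero numbers of modulus comparable to $j^{-n/2}$ \cite{Rub}. It is therefore invertible on smooth odd functions, with a loss of derivatives depending only on $n$. For large $\ell$ we obtain a smooth $v$ with $\|v\|_{C^{4n+5}}\leq C$ and
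\begin{align}\label{eq:hemi}
\int\sgn\langle\xi,\theta\rangle\,v(x,\xi)\,d\xi=u(x,\theta).
\end{align}
With $w$ from \eqref{eq:crofton} put
\begin{align*}
f_t(x,\xi)&=2w(\langle\xi,x\rangle)-\langle\xi,x\rangle+2t\,v(x,\xi),\\
\delta^{(t)}(x,y)&=\int|f_t(x,\xi)-f_t(y,\xi)|\,d\xi.
\end{align*}
The field $G=f_t(\cdot,\xi)-s$, with $(\xi,s)$ uniform on $\Sp^{n-1}\times[-4,4]$, shows that $\delta^{(t)}\in\cC(3D)$. The function $2w(s)-s$ is increasing on $[-3,3]$, so $f_0(x,\xi)-f_0(y,\xi)$ has the sign of $\langle\xi,\theta\rangle$. By \eqref{eq:crofton}, \eqref{eq:variation} and \eqref{eq:hemi}, the function
\begin{align}\label{eq:defect}
t\mapsto2d^{(t)}(x,y)-\delta^{(t)}(x,y)-|x-y|
\end{align}
vanishes at $t=0$ together with its first derivative.

It remains to see that $d^{(t)}/|x-y|$ and $\delta^{(t)}/|x-y|$ are smooth functions of $(x,y,\theta,t,\kappa)$ whose derivatives up to order $4n+2$ are bounded by $C$.

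The exponential map of $\bar g+tk'$ depends smoothly on all variables, and it is $C^1$-close to the Euclidean one. By the inverse function theorem, $(d^{(t)})^2$ is smooth on $3D\times3D$, with derivatives up to order $\ell-2$ bounded by $C$. Taylor's formula at the diagonal gives $d^{(t)}/|x-y|=\langle Q\theta,\theta\rangle^{1/2}$, where the matrix $Q(x,y,t,\kappa)$ is smooth and close to the identity. This settles the first function.

For the second, write
\begin{align*}
\frac{\delta^{(t)}(x,y)}{|x-y|}=\int|\langle p(\xi),\theta\rangle|\,d\xi,\qquad p(\xi)=\int_0^1\nabla_xf_t\bigl(y+s(x-y),\xi\bigr)\,ds.
\end{align*}
The map $p$ is $C^1$-close to $\xi\mapsto\xi$, so $\xi'=p/|p|$ is a diffeomorphism of the sphere. After this substitution the integral is $\int|\langle\xi',\theta\rangle|\,J(\xi',x,y,t,\kappa)\,d\xi'$ with a smooth $J$ and $\|J\|_{C^{4n+2}}\leq C$. This transform commutes with rotations, so derivatives in $\theta$ can be moved onto $J$.

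Now put $\delta=\delta^{(\varepsilon)}$. The second estimate follows from Taylor's formula for \eqref{eq:defect}. The first holds because $d^{(t)}=|x-y|$ when $t=\kappa=0$.
\end{proof}

The second lemma says that $|x-y|^\alpha$ lies in the interior of the cone $\cC$, with a margin of order $1-\alpha$.

\begin{lemma}\label{lem:open}
There is $\eta>0$, depending only on $n$, such that the following holds for every symmetric $F$.
\begin{enumerate}
\item[(a)] If $\frac12\leq\alpha<1$ and $\|F\|\leq\eta(1-\alpha)$, then $|x-y|^\alpha(1+F)\in\cC(2D)$.
\item[(b)] If $\|F\|\leq\eta$, then $|x-y|(1+F)$ is a variogram on $2D$, that is, it is conditionally negative definite.
\end{enumerate}
\end{lemma}
\begin{proof}
After multiplying $F$ by a cutoff in each variable, we may regard it as a function on $\R^n\times\R^n$, off the diagonal, which vanishes outside $3D\times3D$. This increases $\|F\|$ by at most a factor $C$.

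Let $K(|x-y|)$ be the Mat\'ern correlation function whose spectral density is proportional to $(1+|\xi|^2)^{-2n}$. On $(0,\infty)$ the function $K$ is smooth, with $0<K<1$ and $1-K(s)\leq Cs^2$. We first note that
\begin{align}\label{eq:pd}
K(|x-y|)+P(x,y)\ \text{ is a correlation function}
\end{align}
whenever $P$ is smooth and symmetric, vanishes unless $1\leq|x-y|\leq2$, and has $\|P\|_{C^{4n}}\leq c$. To see this, write a Schwartz function as $f=(1-\Delta)^nf_0$. The quadratic form of $K$ at $f$ is a positive constant times $\|f_0\|_2^2$. The quadratic form of $P$ at $f$ is that of $(1-\Delta_x)^n(1-\Delta_y)^nP$ at $f_0$. By Schur's test its modulus is at most $C\|P\|_{C^{4n}}\|f_0\|_2^2$.

For (a), let $\sigma=\arccos K$. Since $\sigma(s)\leq C\min(s,1)$,
\begin{align*}
I:=\int_0^\infty\sigma(1/t)\,t^{\alpha-1}dt\leq\frac C{1-\alpha}.
\end{align*}
Let $\chi$ be a multiple of a fixed bump function in $(1,2)$ with $\int_0^\infty\chi(1/t)\,t^{\alpha-1}dt=1$, and put
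\begin{align*}
\sigma_t(x,y)=\sigma(|x-y|)+I\,\chi(|x-y|)\,F(tx,ty).
\end{align*}
By scaling,
\begin{align}\label{eq:scales}
I\,|x-y|^\alpha\bigl(1+F(x,y)\bigr)=\int_0^\infty\sigma_t(x/t,y/t)\,t^{\alpha-1}dt.
\end{align}
The norm $\|\cdot\|$ is scale invariant, so the second term of $\sigma_t$ has $C^{4n}$-norm at most $CI\|F\|\leq C\eta$. If $\eta$ is small, then $0\leq\sigma_t\leq\pi$, and $\cos\sigma_t$ is a correlation function by \eqref{eq:pd}. Let $G_t$ be a centred Gaussian field with this covariance. It has continuous paths by Kolmogorov's criterion, and Sheppard's formula gives $\P(G_t(x)G_t(y)<0)=\sigma_t(x,y)/\pi$.

Thus \eqref{eq:scales} is a mixture of the fields $G_t(\cdot/t)$, and we only have to make its total mass finite. For $t\geq6$ the second term of $\sigma_t$ vanishes, and $G_t$ has the law of the Mat\'ern field $G$. This field has $C^1$ paths, and $\sup_D|\nabla G|$ has all moments. For $\alpha<\alpha'<1$, the probability that $G(\cdot/t)$ has a zero in $2D$ is at most
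\begin{align*}
\P\bigl(|G(0)|\leq2t^{-\alpha'}\bigr)+\P\bigl(\sup\nolimits_D|\nabla G|\geq t^{1-\alpha'}\bigr),
\end{align*}
which is bounded by a multiple of $t^{-\alpha'}$. Paths without a zero in $2D$ contribute nothing and can be discarded. The remaining mass is finite, and (a) follows.

For (b), use \eqref{eq:scales} with $\alpha=1$ and with $1-K$ in place of $\sigma$. Then $I\leq C$, and by \eqref{eq:pd} each $\sigma_t$ is one minus a correlation function.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $n\geq2$ and $q\in M$. There are positive numbers $\beta_r=C\omega(q)^2r^4+O(r^6)$ such that for all sufficiently small $r$
\begin{enumerate}
\item[(a)] $L(r)\leq1+\beta_r$,
\item[(b)] $d^\alpha\in\cC(M_r)$ for all $0<\alpha\leq1-\beta_r$,
\item[(c)] $d$ is a variogram on $M_r$, so that $e^{-d/s}$ is positive definite there for all $s>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
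Let $\kappa_0$ be the smallest sectional curvature at $q$. Use normal coordinates to identify a neighbourhood of $q$ with a ball in the space of constant curvature $\kappa_0$. The two metrics differ by $-\frac13\langle R^\circ(x,v)v,x\rangle+O(|x|^3)$, where $|R^\circ|\leq C\omega$. Now pass to the projective coordinates of the model space, which changes $x$ by $O(|x|^3)$, and rescale by $r$. Then $M_r$ becomes a subset of $2D$. The metric takes the form required in Lemma \ref{lem:bend}, with
\begin{align*}
\kappa=\kappa_0r^2,\qquad\varepsilon\leq C\omega r^2+O(r^3).
\end{align*}
Small balls are convex, so $d_g=d/r$ on $3D$. Take $\delta,a,b$ from that lemma.

The ratio of the cut metric $\frac12(\delta+|x-y|)$ to $d_g$ is $(b+1)/(2a)$, and it differs from $1$ by at most $C\varepsilon^2$. This gives (a).

For $\frac12\leq\alpha<1$ write
\begin{align*}
2d_g^\alpha=\delta^\alpha+|x-y|^\alpha(1+F),\qquad F=(2a-b-1)+2(a^\alpha-a)-(b^\alpha-b).
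\end{align*}
The function $t^\alpha-t$ vanishes at $1$, and on $[\frac12,\frac32]$ its derivatives up to order $4n$ are at most $C(1-\alpha)$. Since $\|a-1\|$ and $\|b-1\|$ are $O(r^2)$, the chain rule gives
\begin{align*}
\|F\|\leq C\varepsilon^2+(1-\alpha)\,O(r^2),
\end{align*}
uniformly in $\alpha$. So Lemma \ref{lem:open}(a) applies if $r$ is small and $1-\alpha\geq C_2\varepsilon^2$. With Lemma \ref{lem:class} we obtain $d_g^\alpha\in\cC(2D)$ for these $\alpha$, and then for all smaller exponents. This proves (b).

Finally, (c) follows from Lemma \ref{lem:open}(b) with $F=a-1$ and from Schoenberg's theorem.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $q\in M$.
\begin{enumerate}
\item[(a)] For each $0<\alpha<1$ there is a ball around $q$ which carries, for all $s,\gamma>0$, simple mosaic random fields with the correlation functions
\begin{align*}
\exp\bigl(-(d/s)^\alpha\bigr)\quad\text{and}\quad\bigl(1+(d/s)^\alpha\bigr)^{-\gamma}.
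\end{align*}
For the first of these, $N$ is Poisson distributed.
\item[(b)] If $n\geq3$ and $\omega=\omega(q)>0$, then for small $r$ each of $e(r)$, $L(r)-1$ and $1-\alpha(r)$ lies between $c\,\omega^2r^4$ and $C\,\omega^2r^4$.
\item[(c)] Under the assumptions of (b), a simple mosaic random field on $M_r$ with Poisson distributed $N$ and correlation function $\exp(-(d/s)^\alpha)$ exists if $0<\alpha\leq1-C\omega^2r^4$. It does not exist if $\alpha>1-c\,\omega^2r^4$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) and the existence in (c) follow from Theorem \ref{thm:upper} and Lemma \ref{lem:class}. Part (b) combines Theorems \ref{thm:lower} and \ref{thm:upper} with \eqref{eq:compare}. If a field as in (c) exists, then $d^\alpha$ is a cut metric by \eqref{eq:rho}. The triangle inequality forces $\alpha\leq1$, and so $\alpha\leq\alpha(r)$.
\end{proof}

For example, the product $\Sp^2\times\R$ has $\omega\equiv1$. No nonempty open part of it carries a simple mosaic random field with Poisson distributed $N$ whose correlation is exponential in the Riemannian distance. On a small ball of radius $r$, the critical exponent falls short of $1$ by an amount of order $r^4$.

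\section{Complete Manifolds}

The cylinder and the torus treated in \cite{SSP} are flat, so Section \ref{sec:lower} does not concern them or their analogues in higher dimensions. For such products with a circle the exponential model is already excluded at large scales by \cite{Ven}. The following argument covers all quotients of the model spaces at once.

\begin{lemma}\label{lem:quotient}
Let $M$ be complete and of constant curvature, $n\geq2$. If $d$ is a cut metric, then $M$ is simply connected.
\end{lemma}
\begin{proof}
Give five points $x_1,x_2,z,y,z'$ the weights $1,1,1,-1,-1$. Sum $\delta_S$ over all pairs, each multiplied by the product of its weights. The result is $j(1-j)\leq0$, where the integer $j$ is the weight of $S$. This pentagonal inequality \cite{DL} passes to $d$. If $y$ lies on a shortest geodesic from $x_1$ to $x_2$, it states that
\begin{align}\label{eq:lip}
d(x_1,\cdot)+d(x_2,\cdot)-d(y,\cdot)\quad\text{is $1$-Lipschitz}.
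\end{align}

Suppose that $M$ is not simply connected. Fix $z\in M$ and a lift $\tilde z$ to the model space. The bisectors between $\tilde z$ and the other lifts are distinct hyperplanes and form a locally finite family. A generic ray from $\tilde z$ which meets one of them first does so at a point lying on exactly one. On the sphere this point is not the antipode of $\tilde z$. Let $y_0$ be its image in $M$. Then $y_0$ is joined to $z$ by exactly two shortest geodesics, and near $(y_0,z)$ we have $d=\min(d_1,d_2)$ with smooth functions $d_1,d_2$. The unit vectors $u_i(x)=\nabla_zd_i(x,z)$ satisfy $u_1(y_0)\neq u_2(y_0)$. Put $v=u_2(y_0)-u_1(y_0)$.

Let $x_1$ be near $y_0$ with $d_1(x_1,z)<d_2(x_1,z)$. The geodesic from $x_1$ through $y_0$ crosses the bisector at $y_0$. Choose $y$ on it just before $y_0$, and $x_2$ just after $y_0$. The gradient of \eqref{eq:lip} at $z$ is $u_1(x_1)+u_2(x_2)-u_1(y)$. Letting $y,x_2\to y_0$ gives
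\begin{align*}
|u_1(x_1)+v|\leq1=|u_1(y_0)+v|.
\end{align*}
Now let $x_1$ range over a neighbourhood of an interior point of the first geodesic close to $y_0$. Then $u_1(x_1)$ covers a neighbourhood of $u_1(y_0)$ in the unit sphere of $T_zM$. So $\langle\cdot,v\rangle$ has a local maximum on this sphere at $u_1(y_0)$. For $n\geq2$, a nonzero linear function is positive at its only local maximum on the sphere. But $\langle u_1(y_0),v\rangle=\langle u_1(y_0),u_2(y_0)\rangle-1<0$.
\end{proof}

\begin{theorem}\label{thm:global}
For a complete connected smooth Riemannian manifold $M$ of dimension $n\geq3$ the following are equivalent.
\begin{enumerate}
\item[(a)] $M$ is isometric to Euclidean space, a round sphere or a real hyperbolic space.
\item[(b)] Every ball in $M$ carries a simple mosaic random field with Poisson distributed $N$ and correlation function $e^{-d/s}$ for some $s>0$.
\item[(c)] There is a function $\varphi$ with $\varphi(0)=1$ and $-\infty<\varphi'(0)<0$ such that, for arbitrarily large $s$, $\varphi(d/s)$ is the correlation function of a field on $M$ as in Lemma \ref{lem:cut}.
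\item[(d)] $(M,d)$ embeds isometrically into $L^1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (a). The Crofton formula and Lemma \ref{lem:class} give (b). A Poisson process of hyperplanes, with $1/s$ times the Crofton measure as intensity, gives (c) with $\varphi(t)=e^{-t}$.

Under (b), $d$ is a cut metric on every ball by \eqref{eq:rho}. Under (c), $|\varphi'(0)|\,d$ is a pointwise limit of the cut metrics $s(1-\varphi(d/s))$. In both cases (d) follows.

Under (d), the curvature is constant by Corollary \ref{cor:local}, and $M$ is simply connected by Lemma \ref{lem:quotient}. The Killing--Hopf theorem gives (a).
\end{proof}

\end{document}
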